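# WHEN IS THE DEGREE OF A LOCAL POLYNOMIAL FREE?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A local polynomial of high degree can exploit whatever smoothness the regression function has, but a needlessly high degree is thought to waste efficiency. In this paper we determine the exact order of that waste, for a general kernel and for degrees as large as a power of the sample size. It depends on one number, the corner entry $\ell_p$ of the inverse of the kernel's Hankel matrix. With the bandwidth chosen optimally, worst-case pointwise mean squared error over a Hölder class of order $\beta$ exceeds the minimax rate by a factor of order $\ell_p^{1/2}$ at a boundary, and $\{\log(2+\ell_p)\}^{2/(2\beta+1)}$ in the interior. At a boundary this factor is $p$ for the Epanechnikov kernel and $p^{3/4}$ for the normal kernel. The factor is bounded if and only if the kernel is *not determined by its moments*. For such kernels an equivalent kernel of infinite degree exists, and the degree may be chosen from the data in an arbitrary way. The minimax rate is retained, and all diverging choices lead to the same normal limit.

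*Key words and phrases.* Efficiency, Hankel Matrices, Moment Problem, Regression Discontinuity.

## 1. Introduction

Most theory for local polynomial regression treats the degree $p$ as fixed and small. In that setting the choice of kernel matters little, and the familiar kernels are nearly optimal in the interior and at boundaries (Fan & Gijbels (1996); Cheng, Fan & Marron (1997); Armstrong & Kolesár (2020)). Hall & Racine (2015) let $p$ diverge, and showed that nearly parametric rates result when the regression function is very smooth. They also raised the possibility of simply adopting a large degree, and rejected it on the evidence of simulations with the normal kernel. For estimation at a boundary, as in regression discontinuity designs, Gelman & Imbens (2019) warned against the erratic weights of high order global fits, while Pei, Lee, Card & Weber (2022) proposed choosing the local degree from the data.

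A question that seems not to have been asked is whether the cost of a high degree is inherent in polynomial fitting, or is due to the kernel. Is there a kernel for which the degree costs nothing? Growth of the variance with $p$ does not settle the matter, since it can be offset by a larger bandwidth. One needs matching upper and lower bounds for the bias, uniformly in $p$. The bounds of Hall and Racine are one-sided, and pass through the smallest eigenvalue of a Hankel matrix, which for their kernels decays faster than any power of $p$.

We obtain matching bounds for a general kernel. They show that the degree is free, up to a constant factor, exactly when the kernel has an indeterminate moment problem. For the kernel $\exp(-|u|^\alpha)$ this means $\alpha<1$ in the interior and $\alpha<\frac12$ at a boundary. Kernels of infinite order have previously been built by Fourier methods (Devroye (1992); McMurry & Politis (2004)). Here they arise from ordinary weighted least squares, and inherit its automatic adjustment to the design and the boundary.

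Section 2 describes the setting, section 3 states the results, section 4 applies them to particular kernels, and section 5 concludes. Proofs are in the appendices.

## 2. Methodology

2.1. **Model.** We observe $Y_i=g(X_i)+\epsilon_i$ for $1\le i\le n$. The design points $\mathcal X=\{X_1,\dots,X_n\}$ are independent with density $f$, which is Lipschitz and positive on $\mathcal I=[0,1]$ and zero elsewhere. The errors are independent and identically distributed, independent of $\mathcal X$, with mean zero and variance $\sigma^2\in(0,\infty)$.

We estimate $g$ at a fixed point $x_0$. In the *interior case* $0<x_0<1$, and we put $\Omega=\mathbb R$. In the *boundary case* $x_0=0$, and we put $\Omega=[0,\infty)$.

Given $\beta>0$, let $r=\lceil\beta\rceil-1$, and let $\mathcal G_\beta$ be the class of functions on $\mathbb R$ for which
$$[g]_\beta\equiv\sup_{u\ne v}\frac{|g^{(r)}(u)-g^{(r)}(v)|}{|u-v|^{\beta-r}}\le1 .$$

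2.2. **The estimator and its risk.** The estimator is $\hat g_{h,p}=\hat q(0)$, where $\hat q$ minimises
$$\sum_{i=1}^n\{Y_i-q(u_i)\}^2K(u_i),\qquad u_i=(X_i-x_0)/h,$$
over polynomials $q$ of degree at most $p$. Its risk is
$$R_n(h,p)=\sup_{g\in\mathcal G_\beta}E\big[\{\hat g_{h,p}-g(x_0)\}^2\mid\mathcal X\big].$$

Throughout, a *kernel* is an even, nonnegative function that is nonincreasing on $[0,\infty)$, has $0<K(0)<\infty$, and satisfies
$$\int_0^1\frac{K(0)-K(u)}u\,du<\infty,\qquad K(u)\le C\exp(-|u|^\alpha)\ \text{ for some }C,\alpha>0. \tag{2.1}$$
No smoothness is required away from the origin. The bandwidth ranges over $\mathcal H_n=[n^{\delta-1},n^{-\delta}]$, where $\delta\in(0,\frac12)$ is fixed and may be arbitrarily small.

## 3. Theoretical Properties

3.1. **Overview.** Section 3.2 recalls what we need about Hankel matrices. Section 3.3 gives the cost of a high degree, and sections 3.4 and 3.5 treat kernels for which that cost is bounded. We write $c$ and $C$ for positive constants not depending on $n$, $h$ or $p$, and $a\asymp b$ for $cb\le a\le Cb$.

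3.2. **Hankel matrices and the moment problem.** Let $M_p$ have entries $\int_\Omega u^{j+k}K(u)\,du$ for $0\le j,k\le p$, and let $\mathrm{ev}_p$ be its smallest eigenvalue. With $\varphi_0,\varphi_1,\dots$ denoting the orthonormal polynomials for $K$ on $\Omega$, define
$$\ell_p=(M_p^{-1})_{00}=\sum_{j=0}^p\varphi_j(0)^2=\sup_{\deg q\le p}\frac{q(0)^2}{\int_\Omega q^2K},\qquad E_p=K\sum_{j=0}^p\varphi_j(0)\,\varphi_j. \tag{3.1}$$
The function $E_p$, on $\Omega$, is the equivalent kernel of the estimator.

We call $K$ *indeterminate on* $\Omega$ if some other positive measure on $\mathbb R$ has the same moments as $1_\Omega(u)K(u)\,du$. Since the latter has no atoms,
$$\sup_p\ell_p<\infty\iff K\text{ is indeterminate on }\Omega\iff\inf_p\mathrm{ev}_p>0. \tag{3.2}$$
The first equivalence is classical (Akhiezer (1965)). The second is Theorem 1.1 of Berg, Chen & Ismail (2002).

3.3. **Properties of mean squared error.** Define
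$$b(\lambda)=\begin{cases}\lambda^{-\beta}\log(2+\lambda)&\text{(interior)}\\ \lambda^{1/4-\beta/2}&\text{(boundary),}\end{cases}\qquad \Pi_p=\begin{cases}\{\log(2+\ell_p)\}^{2/(2\beta+1)}&\text{(interior)}\\ \ell_p^{1/2}&\text{(boundary).}\end{cases}$$

**Theorem 3.1.** *For each kernel $K$ and each $\beta>0$ there exists $\eta>0$ such that, with probability tending to one, simultaneously for all $h\in\mathcal H_n$ and $r\le p\le n^\eta$,*
$$\mathrm{var}(\hat g_{h,p}\mid\mathcal X)\asymp\frac{\ell_p}{nh},\qquad\sup_{g\in\mathcal G_\beta}\big|E(\hat g_{h,p}\mid\mathcal X)-g(x_0)\big|\asymp h^\beta\,b(\ell_p). \tag{3.3}$$
*If $\delta<\min(1,2\beta)/(2\beta+1)$ then, in the same sense,*
$$\inf_{h\in\mathcal H_n}R_n(h,p)\asymp\Pi_p\;n^{-2\beta/(2\beta+1)}. \tag{3.4}$$

Since $n^{-2\beta/(2\beta+1)}$ is the minimax rate (Stone (1980)), $\Pi_p$ is the part of the cost of degree $p$ that the bandwidth cannot remove. At a boundary it does not depend on $\beta$. Because $\ell_p$ is nondecreasing, (3.2) and (3.4) give the following.

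**Corollary 3.1.** *In the setting of* (3.4), *let $p_n\to\infty$ with $p_n\le n^\eta$. If $K$ is indeterminate on $\Omega$ then $n^{2\beta/(2\beta+1)}\inf_{h\in\mathcal H_n}R_n(h,p_n)$ is bounded in probability. Otherwise it diverges in probability, however slowly $p_n$ increases.*

3.4. **Properties of the infinite order estimator.** Suppose that $K$ is indeterminate on $\Omega$. The series $\sum_j\varphi_j(0)\varphi_j$ then converges in $L^2(K)$. By the Cauchy–Schwarz inequality, $E_p$ converges to a limit $E_\infty$ in $L^2(\Omega)$, and also in $L^1(\Omega)$ with any polynomial weight. In particular,
$$\int_\Omega E_\infty=1,\qquad\int_\Omega u^jE_\infty(u)\,du=0\quad\text{for all }j\ge1 .$$
The next theorem shows that the estimators settle down as well, and that they do so uniformly in the degree.

**Theorem 3.2.** *Let $K$ be indeterminate on $\Omega$, let $E(\epsilon_1^4)<\infty$, and let $0<\eta<\delta\min(\alpha/2,1/9)$. Then the following hold for every $\beta>0$.*

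*(a) With probability tending to one, for all $h\in\mathcal H_n$,*
$$\sup_{g\in\mathcal G_\beta}E\Big[\max_{r\le p\le n^\eta}\{\hat g_{h,p}-g(x_0)\}^2\;\Big|\;\mathcal X\Big]\le C\{(nh)^{-1}+h^{2\beta}\}.$$

*(b) Let $g\in\mathcal G_\beta$, and let $h\in\mathcal H_n$ be nonrandom with $nh^{2\beta+1}\to0$. For any random degree $\hat p\le n^\eta$ that diverges in probability,*
$$(nh)^{1/2}\{\hat g_{h,\hat p}-g(x_0)\}\to N\Big(0,\ \frac{\sigma^2}{f(x_0)}\int_\Omega E_\infty^2\Big)\quad\text{in distribution.}$$

Here $\eta$ does not involve $\beta$, so one sequence of degrees serves all smoothness classes. The degree $\hat p$ may come from cross-validation, or even from a search over large degrees for the most favourable estimate.

3.5. **The size of the constant.** A bounded cost could still be large. To assess it, put
$$V_p=\int_\Omega E_p^2,\qquad B_p=\sup_{g\in\mathcal G_\beta}\Big|\int_\Omega E_p\,g-g(0)\Big| .$$
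The usual asymptotic form of the risk is $\sigma^2V_p/\{nhf(x_0)\}+h^{2\beta}B_p^2$. After minimisation over $h$, it depends on $K$ and $p$ only through the factor
$$A_p(K)=V_p^{2\beta/(2\beta+1)}B_p^{2/(2\beta+1)} .$$

**Theorem 3.3.** *Suppose that $\beta$ is not an integer. For each compactly supported kernel $K_0$ and each $t>0$ there is a kernel $K$ such that*
$$\sup_{p\ge r}A_p(K)\le(1+t)\,A_r(K_0).$$

Thus, with a suitable kernel, every degree $p\ge r$ is asymptotically almost as good as the conventional kernel used with the degree that matches the smoothness.

3.6. **Relationship to results on orthogonal polynomials.** The bias in (3.3) is essentially the worst-case error of an orthogonal expansion at a point. For classical expansions such errors are well understood. The logarithm appears in Kolmogorov's (1935) theorem on Fourier sums, and the boundary factor $\ell_p^{1/4}$ corresponds to the order $p^{1/2}$ of the endpoint Lebesgue constant of Legendre series (Szegő (1975)). See Xiang, Kong, Liu & Wang (2023) for recent pointwise results on Jacobi series. Those arguments rely on explicit formulae or asymptotics for the basis functions, which are unavailable under (2.1).

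For general measures, the closest results we know are due to Eichinger, Lukić & Simanek (2021) and Eichinger, Lukić & Woracek (2024). They imply that, when $K$ is determinate, $E_p$ has a sinc or Bessel limit on the scale $|u|=O(1/\ell_p)$. The principle that $\ell_p$ is the right scale under purely local hypotheses is theirs. Such limits do not give the order of the bias, which accumulates over the whole range $1/\ell_p\le|u|\le1$. Proposition A.1 below covers that range, whether or not $K$ is determinate.

3.7. **Proofs of Theorems 3.1–3.3.** Appendix A contains the main argument. It expresses the bias through a Cauchy transform, and controls that transform by an auxiliary function with positive real part. Appendix B transfers the result to a random design, and Appendices C and D prove Theorems 3.2 and 3.3.

## 4. Performance of Particular Kernels

The number $1/\ell_p$ is a value of the Christoffel function, and its order is known for the common kernels. Table 1 combines these orders with Theorem 3.1. The entries for $\ell_p$ come from Szegő (1975) for Jacobi weights, from Levin & Lubinsky (1992) and Freud, Giroux & Rahman (1978) for exponential weights on the line, and from Levin & Lubinsky (2005) on the half-line. The remaining entries follow from (3.2), since $\exp(-|u|^\alpha)$ is indeterminate on $\mathbb R$ precisely when $\alpha<1$, and on $[0,\infty)$ precisely when $\alpha<\frac12$.

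TABLE 1. Orders of $\ell_p$ and of the cost $\Pi_p$ as $p\to\infty$, with $\gamma_0=2/(2\beta+1)$.

| $K(u)$, $u\ge0$ | $\ell_p$, interior | $\Pi_p$, interior | $\ell_p$, boundary | $\Pi_p$, boundary |
|---|---|---|---|---|
| $(1-u^2)^s$ on $[0,1]$, $s\ge0$ | $p$ | $(\log p)^{\gamma_0}$ | $p^2$ | $p$ |
| Normal | $p^{1/2}$ | $(\log p)^{\gamma_0}$ | $p^{3/2}$ | $p^{3/4}$ |
| $\exp(-u)$ | $\log p$ | $(\log\log p)^{\gamma_0}$ | $p$ | $p^{1/2}$ |
| $\exp(-u^\alpha)$, $\frac12<\alpha<1$ | $1$ | $1$ | $p^{2-1/\alpha}$ | $p^{1-1/(2\alpha)}$ |
| $\exp(-u^{1/2})$ | $1$ | $1$ | unbounded | unbounded |
| $\exp(-u^\alpha)$, $0<\alpha<\frac12$ | $1$ | $1$ | $1$ | $1$ |

The kernels in everyday use are the most expensive in the table, and the expense is far greater at a boundary than in the interior. For $\frac12\le\alpha<1$ the degree is free in the interior but not at a boundary.

## 5. Concluding Remarks

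We have found the exact order of the pointwise cost of a high polynomial degree, and shown that it is bounded precisely for kernels that are not determined by their moments. The results are asymptotic, and we have not examined numerically the sample sizes at which the gains appear. They concern pointwise loss, and make no claim about integrated error or about a data-driven bandwidth. It would also be of interest to know the smallest attainable value of $\sup_{p\ge r}A_p(K)$ when $\beta$ is an integer.

## Appendix A. Bias and Variance for a General Weight

Let $w\ge0$ vanish outside $\Omega$, and put $\omega=\pi w$ and $d\mu=w\,du$. Assume that
$$\omega\le\tfrac32;\qquad|1-\omega(u)|\le\rho(|u|)\ \text{ on }\Omega\cap[-1,1];\qquad w(u)\le C_m(1+|u|)^{-m}\ \text{ for all }m, \tag{A.1}$$
where $\rho$ is nondecreasing and $\int_0^1\rho(u)\,u^{-1}du<\infty$. Let $F$ be the polynomial of degree at most $p$ such that $\int qF\,d\mu=q(0)$ whenever $\deg q\le p$. Define
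$$\lambda=F(0)=\int F^2d\mu,\qquad V=\int F^2w^2,\qquad\mathcal Lg=\int gF\,d\mu-g(0),\qquad B=\sup_{g\in\mathcal G_\beta}|\mathcal Lg| .$$

**Proposition A.1.** *For all $p\ge r$ we have $V\asymp\lambda$ and $B\asymp b(\lambda)$, with constants depending only on $\beta$, $\rho$ and the sequence $C_m$.*

Put $\kappa=0$ in the interior case and $\kappa=1$ in the boundary case, and let $\theta=1/(1+\kappa)$ and $\tau=\lambda^\theta$. Fix $a\in(0,1]$ with $\rho(a)\le\frac15$, and let $J=\Omega\cap[-a,a]$. Expansion in Legendre polynomials shows that, on any interval $T$,
$$\sup_Tq^2\le\frac{(p+1)^2}{|T|}\int_Tq^2\qquad(\deg q\le p). \tag{A.2}$$
Since $\lambda=\sup_q q(0)^2/\int q^2d\mu$, it follows that $c\le\lambda\le C(p+1)^2$. In Steps 2, 3, 5 and 6 we assume that $\lambda$ exceeds a large constant $\lambda_0$. We write $z=x+iy$, and $\mathbb C_+$ for the upper half-plane. Values on the real line are limits from above.

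**Step 1: A function with positive real part.** Put $D(z)=zF(z)$ and, for $z\notin\Omega$,
$$W(z)=\int\frac{D(u)}{u-z}\,d\mu(u)=1+z\int\frac{F(u)}{u-z}\,d\mu(u).$$
By the Cauchy–Schwarz inequality,
$$|W(z)-1|\le C|z|\,\{\lambda/\mathrm{dist}(z,\Omega)\}^{1/2}. \tag{A.3}$$
As a polynomial in $u$, $u\{F(u)-F(z)\}/(u-z)$ has degree at most $p$ and vanishes at $0$. It is therefore orthogonal to $F$, which gives
$$F(z)W(z)=\int\frac{uF(u)^2}{u-z}\,d\mu(u). \tag{A.4}$$
Hence $\Phi=DW$ satisfies $\mathrm{Im}\,\Phi(z)=y\int D^2|u-z|^{-2}d\mu>0$ on $\mathbb C_+$. In particular $W$ has no zeros there, and all zeros of $F$ are real.

Define
$$\Psi=W^2-2i\Phi .$$
Since $y\int|u-z|^{-2}d\mu\le\frac32$, the Cauchy–Schwarz inequality gives $(\mathrm{Im}\,W)^2\le\frac32\,\mathrm{Im}\,\Phi$. Therefore
$$\mathrm{Re}\,\Psi=(\mathrm{Re}\,W)^2-(\mathrm{Im}\,W)^2+2\,\mathrm{Im}\,\Phi\ge\tfrac13|W|^2>0\quad\text{on }\mathbb C_+ .$$
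It follows that $|\Phi|\le2|\Psi|$, and that
$$U=\log\big(3|\Psi|/|W|^2\big) \tag{A.5}$$
is nonnegative and harmonic on $\mathbb C_+$.

Almost everywhere on $\mathbb R$ we have $\mathrm{Im}\,W=\omega D$, and so $\Psi=|W|^2+2i(\omega-1)DW$. On $J$ we have $|D|\le\frac54|W|$, whence $\big|\Psi/|W|^2-1\big|\le\frac52\rho(|t|)\le\frac12$. Thus
$$|\arg\Psi(t)|\le C\rho(|t|),\qquad U(t)\le C\qquad\text{for almost all }t\in J. \tag{A.6}$$

We shall use three consequences of $\mathrm{Re}\,\Psi>0$. For $R,R'>0$ and $0\le y\le R$,
$$\Big|\log\Big|\frac{\Psi(iR)}{\Psi(iR')}\Big|\,\Big|\le\Big|\log\frac R{R'}\Big|, \tag{A.7}$$
$$\frac1R\int_{-R}^R\Big|\log\Big|\frac{\Psi(x+iy)}{\Psi(iR)}\Big|\,\Big|\,dx\le C,\qquad\frac1R\int_{-R}^R|\Psi(x+iy)|^{1/2}dx\le C|\Psi(iR)|^{1/2}. \tag{A.8}$$
Result (A.7) follows from the Schwarz–Pick bound $|\Psi'|\le\mathrm{Re}\,\Psi/y$. For (A.8), integrate against the Poisson kernel at $iR$, which is at least $1/(2\pi R)$ on $[-R,R]$. Under that kernel $\log|\Psi(\cdot+iy)|$ has mean $\log|\Psi(iR+iy)|$, and has the same variance as its conjugate function, which is bounded by $\pi/2$. Also $|\Psi|^{1/2}\le2^{1/2}\,\mathrm{Re}\,\Psi^{1/2}$, and the right-hand side is positive and harmonic. Finally, (A.7) allows $iR+iy$ to be replaced by $iR$.

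**Step 2: The size of $\Psi$.** We show that
$$|\Psi(iR)|\asymp(1+\lambda R)^{\kappa/2}\qquad(0<R\le1). \tag{A.9}$$
Let $\xi=\arg\Psi$ on $\mathbb R$, so that $|\xi|\le\pi/2$. By (A.3), $\Psi(iR)\to1$ as $R\to0$. Provided that $\xi(t)/t$ is integrable near $0$, the conjugate Poisson formula therefore gives
$$\log|\Psi(iR)|=-\frac1\pi\int\frac{R^2\,\xi(t)}{t\,(t^2+R^2)}\,dt. \tag{A.10}$$
If $\kappa=0$ then the proviso holds, and the integral is bounded, by (A.6).

Let $\kappa=1$ and $s>0$. By (A.4), $0<F(-s)W(-s)\le\lambda$. So the zeros of $F$ are positive, $F(-s)\ge\lambda$, and $0<W(-s)\le1$. Now
$$\xi(-s)=\arctan\{2sF(-s)/W(-s)\},$$
which shows that $0\le\frac\pi2-\xi(-s)\le1/(2\lambda s)$. If $s\le c/\lambda$ then $W(-s)\ge\frac12$ by (A.3), so that $F(-s)\le2\lambda$ and $0\le\xi(-s)\le8\lambda s$.

These bounds and (A.6) verify the proviso. They also show that replacing $\xi(t)$ by $\frac\pi2\,1(t<-1/\lambda)$ changes (A.10) by a bounded amount. After that replacement the right-hand side equals $\frac14\log(1+\lambda^2R^2)$, which proves (A.9).

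**Step 3: The size of $U$.** We show that
$$1+U(iR)\asymp(1+\lambda R)^\theta\quad(0<R\le1),\qquad\text{and hence}\quad U(i)\asymp\tau. \tag{A.11}$$
An analytic function on $\mathbb C_+$ is *outer* if the logarithm of its modulus is the Poisson integral of its boundary values. Functions with positive real or imaginary part are outer (Garnett (1981), Chapter II), and so are products and quotients of these. In particular $W=\Phi/D$ and $\Psi/W^2$ are outer.

If $\kappa=1$ then $W(\zeta^2)$ is also outer as a function of $\zeta\in\mathbb C_+$. Indeed, by (A.4) it is the ratio of $\int\zeta uF(u)^2(u-\zeta^2)^{-1}d\mu$, which has positive imaginary part, to the polynomial $\zeta F(\zeta^2)$, which has real zeros.

In both cases, therefore, $\log|W(iR)|=\int_\Omega\log|W|\,dH_R$, where $H_R$ is the harmonic measure at $iR$ for $\mathbb C\setminus\Omega$. The Poisson kernel, combined with the substitution $z=\zeta^2$ if $\kappa=1$, shows that the density of $H_R$ is of exact order
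$$|t|^{-1}\min(|t|/R,\ R/|t|)^\theta .$$
By (A.7) and (A.8), the set where $2^{j-1}R<|t|\le2^jR$ contributes at most $C2^{-\theta|j|}(1+|j|)$ to $\int\big|\log|\Psi/\Psi(iR)|\big|\,dH_R$. Summing over $j\in\mathbb Z$, we find that $U(iR)=\int_\Omega U\,dH_R+O(1)$. In view of (A.6), this means that for $R\le1$,
$$cR^\theta Z-C\le U(iR)\le CR^\theta Z+C,\qquad Z=\int_{\Omega\setminus J}U(t)\,|t|^{-1-\theta}dt. \tag{A.12}$$

It remains to find the order of $Z$. At $R=c/\lambda$ we have $|W(iR)|\ge\frac12$ by (A.3), and so $U(iR)\le C$ by (A.9). Hence $Z\le C\tau$.

In the other direction, $|D(iR)|\ge\lambda R$ because $F$ has real zeros, and $|\Phi(iR)|\le\lambda R$ by (A.4). Since $\Psi/W^2=1-2iD^2/\Phi$, we obtain $U(iR)\ge\log(2\lambda R-1)$ when $\lambda R\ge1$. Taking $\lambda R$ to be a large constant in (A.12) gives $Z\ge c\tau$. As $U\ge0$, (A.11) follows.

**Step 4: The bias in terms of $W$.** Put $N(y)=\int|W(x+iy)|\,|x+iy|^{-1}dx$. We show that
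$$c\,\sup_{y>0}y^\beta N(y)\le B\le C\int_0^\infty y^{\beta-1}N(y)\,dy. \tag{A.13}$$
Both bounds rest on the identity $\mathcal L\{(\cdot-z)^{-1}\}=W(z)/z$.

For the lower bound, take $g(u)=\int\phi(x)(u-x-iy)^{-1}dx$, where $\phi$ is complex-valued and compactly supported, with $|\phi|\le1$. When $y=1$ we have $\sup|g^{(j)}|\le C$ for $1\le j\le r+1$, and $|g(u)-g(v)|\le C\log(1+|u-v|)$. By scaling, $[g]_\beta\le Cy^{-\beta}$ for every $y$. Apply $\mathcal L$ to the real and imaginary parts of $g$, and maximise over $\phi$.

For the upper bound we use a pseudoanalytic extension (Dyn'kin (1993)). Let $g\in\mathcal G_\beta$. Subtracting its Taylor polynomial of degree $r$ at $0$ does not alter $\mathcal Lg$. If we then multiply by a smooth cutoff $\chi(u/T)$, the seminorm stays bounded uniformly in $T$, by scaling. By dominated convergence it thus suffices to treat compactly supported $g$.

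Choose a smooth, compactly supported, complex-valued $\psi$ with $\int t^j\psi(t)\,dt=i^j$ for $0\le j\le r$, and put $\tilde g(z)=\int g(x+yt)\psi(t)\,dt$. This function is continuous, equals $g$ on $\mathbb R$, and vanishes at infinity. For $y\ne0$,
$$\bar\partial\tilde g(z)=-\frac1{2y}\int g(x+yt)\,\{(1+it)\psi(t)\}'\,dt .$$
The function $\{(1+it)\psi\}'$ is orthogonal to polynomials of degree at most $r$, so $|\bar\partial\tilde g|\le C[g]_\beta|y|^{\beta-1}$. Moreover, for fixed $g$, $\bar\partial\tilde g$ is $O(y^{-2})$ and is supported where $|x|=O(1+|y|)$. These bounds justify the Cauchy–Pompeiu formula
$$g(u)=\frac1\pi\iint\frac{\bar\partial\tilde g(z)}{u-z}\,dx\,dy,$$
and allow $\mathcal L$ to be taken under the integral. Since $|W(\bar z)|=|W(z)|$, the upper bound in (A.13) follows.

**Step 5: Lower bound for $B$.** Take $y=1/\tau$. Recall that $U$ is the Poisson integral of its boundary values. If $x$ is at distance at least $a/4$ from $\mathbb R\setminus J$ then, by (A.6) and (A.11),
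$$U(x+iy)\le C+CyU(i)\le C .$$
Suppose that $[R/2,R]$ consists of such points, and that $R\ge y$. Then (A.5), Jensen's inequality and the first part of (A.8) give
$$\int_{R/2}^R\frac{|W(x+iy)|}{|x+iy|}\,dx\ge c\,|\Psi(iR)|^{1/2}.$$
If $\kappa=0$ we may use every $R=2^{-j}a$ with $j\ge1$ and $R\ge y$, so (A.9) yields $N(y)\ge c\log\lambda$. If $\kappa=1$ we use $R=a/2$, and obtain $N(y)\ge c\lambda^{1/4}$. In either case (A.13) gives $B\ge c\,b(\lambda)$.

**Step 6: Upper bound for $B$.** For $R=2^j$, $j\in\mathbb Z$, let $N_R(y)$ be the contribution to $N(y)$ from $R/2<|z|\le R$. It vanishes for $y>R$. Comparing Poisson kernels shows that $U(z)\ge c\,(y/R)\,U(iR)$ when $|z|\le R$. Hence, by (A.5) and the second part of (A.8),
$$N_R(y)\le C|\Psi(iR)|^{1/2}\exp\{-c\,yU(iR)/R\}. \tag{A.14}$$

For $R\le1$, (A.9) and (A.11) now imply that
$$\int_0^Ry^{\beta-1}N_R(y)\,dy\le CR^\beta(1+\lambda R)^{\kappa/4-\beta\theta}.$$
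The terms with $R\le1/\lambda$ add to $O(\lambda^{-\beta})$. Each remaining term is $O(\lambda^{-\beta})$ if $\kappa=0$, and $O(\lambda^{1/4-\beta/2}R^{1/4+\beta/2})$ if $\kappa=1$. The sum over $R\le1$ is therefore $O\{b(\lambda)\}$.

For $R>1$ we have $U(iR)\ge U(i)/R$ and $|\Psi(iR)|\le R|\Psi(i)|$, so (A.14) gives
$$N_R(y)\le C\lambda^{\kappa/4}R^{1/2}\exp(-c\tau y/R^2). \tag{A.15}$$
Fix an integer $m>4\beta$. If $\lambda_0$ is large enough then $p\ge m$, since $\lambda\le C(p+1)^2$. The reproducing property then gives $z^mW(z)=\int u^mD(u)(u-z)^{-1}d\mu$. By Plancherel's theorem and (A.1),
$$\int|z^mW(z)|^2dx\le C\int u^{2m}D^2w^2\le C\,\mathrm{Im}\,\Phi(i)\le C\lambda^{\kappa/2}.$$
Thus $N_R(y)\le C\lambda^{\kappa/4}R^{-m-1/2}$. Taking the geometric mean of this bound and (A.15), we obtain
$$\int_0^\infty y^{\beta-1}N_R(y)\,dy\le C\lambda^{\kappa/4}\tau^{-\beta}R^{2\beta-m/2}.$$
The sum over $R>1$ is again $O\{b(\lambda)\}$, and so $B\le C\,b(\lambda)$ by (A.13).

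**Step 7: Conclusion.** Clearly $V\le C\lambda$. If $\lambda\ge\lambda_0$ then
$$\int_{\Omega\setminus J}F^2d\mu\le C\,\mathrm{Im}\,\Phi(i)\le C\lambda^{1/2}\le\lambda/2,$$
and since $w\ge c$ on $J$, we have $V\ge c\lambda$.

Finally, let $\lambda\le\lambda_0$. Then $B\le\int|u|^\beta|F|\,d\mu\le C$. By (A.3) there is a constant $y_0>0$ such that $|W(x+iy_0)|\ge\frac12$ for $|x|\le y_0$, so $B\ge c$ by (A.13). Also
$$1=\int F\,d\mu\le(2TV)^{1/2}+\{\lambda_0\,\mu(|u|>T)\}^{1/2},$$
which for a large constant $T$ gives $V\ge c$. This proves the proposition. ∎

## Appendix B. Proof of Theorem 3.1

Multiplying $K$ by a constant does not affect the estimator, so we take $\pi K(0)=1$. Define
$$\nu_n=\frac1{nhf(x_0)}\sum_{i=1}^n\delta_{u_i},\qquad d\nu=\frac{f(x_0+hu)}{f(x_0)}\,du,\qquad\mu_n=K\nu_n,\qquad\mu=K\nu,$$
and write $\|q\|^2=\int q^2d\mu$. For large $n$, the density $w$ of $\mu$ satisfies (A.1) uniformly in $h\in\mathcal H_n$, with $\rho(u)=1-\pi K(u)+Cu$. We use the notation of Appendix A for this weight. All bounds below are uniform in $h\in\mathcal H_n$ and $\deg q\le p\le n^\eta$.

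**Step 1: Comparison of $\lambda$ with $\ell_p$.** Chebyshev's extremal inequality gives $|q(u)|\le(C|u|)^p\sup_{[0,a]}|q|$ for $|u|\ge1$. With (A.2) and (2.1), this implies that
$$\int_{|u|>h^{-1/2}}q^2K\le C(p+1)^2\int_{n^{\delta/2}}^\infty(Cu)^{2p}e^{-u^\alpha}du\;\int_\Omega q^2K=o(1)\int_\Omega q^2K,$$
provided that $\eta<\alpha\delta/2$. On the rest of $\Omega$ we have $w=\{1+o(1)\}K$, and $w\le CK$ everywhere. Hence $\|q\|^2=\{1+o(1)\}\int_\Omega q^2K$, and by (3.1),
$$\lambda=\{1+o(1)\}\,\ell_p. \tag{B.1}$$

**Step 2: Comparison of $\mu_n$ with $\mu$.** Apply Bernstein's inequality to intervals with endpoints on a grid of mesh $1/n$. It shows that, with probability tending to one, the number of design points in every interval $T\subset\mathcal I$ is within $C\{(n|T|\log n)^{1/2}+\log n\}$ of its mean. We work on this event from now on.

Put $d_n=n^{-\delta/3}$ and $\mathcal I_h=(\mathcal I-x_0)/h$. For large $n$, $|\nu_n(T)-\nu(T)|\le d_n(1+|T|)$ for all intervals $T\subset\mathcal I_h$. Writing a function $\phi$ of bounded variation as a mixture of indicators of intervals, we deduce that
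$$\Big|\int_T\phi\,d(\nu_n-\nu)\Big|\le d_n(1+|T|)\Big\{\sup_T|\phi|+\mathrm{TV}_T(\phi)\Big\}, \tag{B.2}$$
where $\mathrm{TV}_T$ denotes total variation on $T$.

For $0<s<K(0)$, let $T_s=\{u\in\mathcal I_h:K(u)>s\}$ and $T_s^*=T_s\cup[0,a]$. These are intervals containing $0$, and $K=\int1_{T_s}\,ds$ on $\mathcal I_h$. Moreover
$$\int\Big(\int_{T_s^*}q^2\Big)ds\le C\|q\|^2,\qquad\int|T_s^*|^m\,ds=O(1)\ \text{ for each }m>0. \tag{B.3}$$
For $j=0,1$, the variation of $K^jq^2$ on $T_s$ is at most $C(p+1)\sup_{T_s^*}q^2$. Combining (B.2) with (A.2), and integrating over $s$, we obtain
$$\Big|\int K^jq^2\,d(\mu_n-\mu)\Big|\le\Delta\,\|q\|^2,\qquad\Delta=Cd_n(p+1)^3. \tag{B.4}$$
Note that $\Delta\to0$ if $\eta<\delta/9$.

Next, let $g\in\mathcal G_\beta$ have vanishing Taylor polynomial of degree $r$ at $0$. Put $\gamma=\min(\beta,1)$ and $g_1(u)=d_n^{-1}\int_u^{u+d_n}g$. Then
$$|g_1|+d_n^{-\gamma}|g-g_1|+d_n^{1-\gamma}|g_1'|\le C(1+|u|)^\beta .$$
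Apply (B.2) to $qg_1$, and bound the integral of $q(g-g_1)$ using $(\nu_n+\nu)(T_s)\le C|T_s^*|$. This gives
$$\Big|\int_{T_s}qg\,d(\nu_n-\nu)\Big|\le Cd_n^\gamma\,(p+1)\,|T_s^*|^{\beta+2}\sup_{T_s^*}|q| .$$
By (A.2), (B.3) and the Cauchy–Schwarz inequality in $s$,
$$\Big|\int qg\,d(\mu_n-\mu)\Big|\le Cd_n^\gamma\,(p+1)^2\,\|q\|. \tag{B.5}$$

**Step 3: Conclusion.** By (B.4), $\mu_n$ defines an inner product on polynomials of degree at most $p$. Let $F_{n,p}$ be the version of $F$ for $\mu_n$. Then
$$\hat g_{h,p}=\frac1{nhf(x_0)}\sum_{i=1}^nK(u_i)\,F_{n,p}(u_i)\,Y_i .$$
For every $q$ we have $\int(F_{n,p}-F)\,q\,d\mu=\int F_{n,p}\,q\,d(\mu-\mu_n)$. Polarising (B.4) therefore gives
$$\|F_{n,p}-F\|\le\Delta\|F_{n,p}\|\le2\Delta\lambda^{1/2}. \tag{B.6}$$

The conditional variance is $\sigma^2\{nhf(x_0)\}^{-1}\int KF_{n,p}^2\,d\mu_n$. By (B.4) and (B.6), the integral equals $\int KF^2d\mu+o(\lambda)$. Since $cV\le\int KF^2d\mu\le C\lambda$, Proposition A.1 and (B.1) give the first part of (3.3).

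The maximal conditional bias is $h^\beta\sup_g|\int gF_{n,p}\,d\mu_n|$, the supremum being over functions $g$ as in (B.5). By (B.5) and (B.6), this supremum differs from $B$ by at most $Cd_n^\gamma(p+1)^4$. On the other hand, $B\asymp b(\lambda)\ge c\,(p+1)^{-2\beta}$. The second part of (3.3) follows if $(4+2\beta)\,\eta<\gamma\delta/3$.

Finally, $\ell_p/(nh)+h^{2\beta}b(\ell_p)^2$ is minimised, up to a constant factor, by $h=\{\ell_p/(n\,b(\ell_p)^2)\}^{1/(2\beta+1)}$. Because $c\le\ell_p\le Cn^{2\eta}$, this bandwidth lies in $\mathcal H_n$ when $\delta$ is as stated and $\eta$ is small enough. Substitution gives (3.4). ∎

## Appendix C. Proof of Theorem 3.2

**Step 1: Uniform bound for the bias.** We work on the event introduced in Appendix B. The condition on $\eta$ ensures that (B.1) holds and that $\Delta\to0$. Hence $\lambda_{n,p}\equiv F_{n,p}(0)=\{1+o(1)\}\ell_p$ uniformly in $p\le P\equiv\lfloor n^\eta\rfloor$. By (3.2), $\ell_p\uparrow\ell_\infty<\infty$. For $r\le p\le P$, the absolute conditional bias is at most
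$$h^\beta\lambda_{n,p}^{1/2}\Big(\int|u|^{2\beta}d\mu_n\Big)^{1/2}\le Ch^\beta\Big(\int|T_s^*|^{2\beta+1}ds\Big)^{1/2}\le Ch^\beta. \tag{C.1}$$

**Step 2: A maximal inequality.** Put
$$S_p=\{nhf(x_0)\}^{1/2}\{\hat g_{h,p}-E(\hat g_{h,p}\mid\mathcal X)\},$$
and let $S_{-1}=\lambda_{n,-1}=0$ and $F_{n,-1}=0$. The reproducing property gives $\int(F_{n,k}-F_{n,j})^2d\mu_n=\lambda_{n,k}-\lambda_{n,j}$ for $j<k$. Thus $S_k-S_j$ is a linear form in the errors whose squared coefficients add to at most $K(0)(\lambda_{n,k}-\lambda_{n,j})$. Consequently
$$E\{(S_k-S_j)^4\mid\mathcal X\}\le C(\lambda_{n,k}-\lambda_{n,j})^2 .$$
A theorem of Móricz (1976) states that, if the fourth moments of all increments are bounded by the square of a superadditive function of the index interval, then the same bound holds for maxima of increments, up to an absolute constant. Therefore
$$E\Big\{\max_{j\le k\le P}(S_k-S_j)^4\;\Big|\;\mathcal X\Big\}\le C(\lambda_{n,P}-\lambda_{n,j})^2. \tag{C.2}$$

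**Step 3: Conclusion.** Part (a) follows from (C.1) and the case $j=-1$ of (C.2).

For part (b), (C.1) shows that the bias is negligible. For fixed $j$, the usual central limit theorem for local polynomials gives $S_j\to N(0,\sigma^2\int_\Omega E_j^2)$. By (C.2), for each $t>0$,
$$\limsup_{n\to\infty}\Pr(|S_{\hat p}-S_j|>t)\le Ct^{-4}(\ell_\infty-\ell_j)^2 .$$
Now let $j\to\infty$, recalling that $E_j\to E_\infty$ in $L^2(\Omega)$. ∎

## Appendix D. Proof of Theorem 3.3

Let $K_*(u)=\exp(-|u|^{1/3})$, and consider the kernels
$$K_T(u)=K_0(u)+T^{-2\beta-1}K_*(u/T).$$
All limits below are as $T\to\infty$, uniformly in $p\ge r$. Write $\|q\|_T^2=\int_\Omega q^2K_T=\|q\|_0^2+\langle q\rangle^2$, where $\|q\|_0^2=\int_\Omega q^2K_0$.

Since $K_*$ is indeterminate on $\Omega$, its Hankel eigenvalues are bounded below, by (3.2). So, for a polynomial $q=\sum_jc_ju^j$ of any degree,
$$\langle q\rangle^2=T^{-2\beta}\int_\Omega q(Tv)^2K_*(v)\,dv\ge c\,T^{-2\beta}\sum_jc_j^2\,T^{2j}.$$
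By the Cauchy–Schwarz inequality, $|\sum_{j>r}c_ju^j|\le CT^{\beta-r-1}\langle q\rangle$ on the support of $K_0$. This is $o(1)\langle q\rangle$, because $\beta<r+1$.

Let $F_0$ and $F$ be the reproducing polynomials at $0$ for $(K_0,r)$ and $(K_T,p)$, respectively. Applying (3.1) for $K_0$ to $\sum_{j\le r}c_ju^j$, we obtain
$$|q(0)|\le F_0(0)^{1/2}\{\|q\|_0+o(1)\langle q\rangle\}\le\{1+o(1)\}\,F_0(0)^{1/2}\|q\|_T .$$
Hence $F(0)\le F_0(0)+o(1)$. Since $\beta>r$, we also have $\langle F_0\rangle^2=O(T^{2r-2\beta})\to0$. The reproducing property now gives
$$\|F-F_0\|_T^2=F(0)-F_0(0)+\langle F_0\rangle^2\to0 .$$

The two equivalent kernels differ by $G=K_T(F-F_0)+(K_T-K_0)F_0$. Both $\sup K_T$ and $\int|u|^{2\beta}K_T$ remain bounded, and so
$$\Big(\int_\Omega G^2\Big)^{1/2}+\int_\Omega|u|^\beta|G|\le C\{\|F-F_0\|_T+\langle F_0\rangle\}\to0 .$$
Both equivalent kernels reproduce polynomials of degree $r$. It follows that $V_p$ and $B_p$ for $K_T$ converge to $V_r$ and $B_r$ for $K_0$, uniformly in $p\ge r$. Taking $K=K_T$ with $T$ large proves the theorem. ∎
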